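# When Does a Frozen Classifier Make Edge Models Mergeable? A π/(4 ln k) Law for Hierarchical Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Edge servers in a hierarchical wireless network would like to train for long periods between global aggregations. Averaging their weights, however, works only if they use the same neurons for the same features. Personalized hierarchical split federated learning (PHSFL) gives every server the same frozen random classifier. We ask whether this alone forces separately optimized models to agree.

For a wide two-layer ReLU network and a target with $k$ features, we give a necessary and sufficient condition. It depends on the geometry of the task and not on the scale of the frozen weights. With weight decay, all near-optimal models can be averaged if the unit output vectors of the features have pairwise inner products at most $(\pi/4-o(1))/\ln k$. The constant $\pi/4$ is optimal: above it, there are tasks for which averaging fails at every width, even for unique global minimizers on nearly identical data. We also find the threshold for every penalty exponent in $(1,2]$, and show that lowering the exponent raises it arbitrarily close to one. The main tool is a sharp inequality for Gaussian barycenters of convex cones.

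## I. Introduction

Federated learning (FL) averages the weights of models that were trained apart. In a hierarchical wireless network, each edge server (ES) can aggregate its own clients often, while contact with the central server (CS) is rarer. The longer the ESs stay apart, the less reason there is for a given neuron to play the same role at all of them.

Pervej and Molisch proposed PHSFL for such networks [1]. Its classifier is drawn at random, shared, and left untouched until the final personalization stage. Their convergence bound requires a small product of the learning rate and the number $\kappa_0\kappa_1$ of local steps per global round. The bound makes no use of the frozen classifier.

Yet freezing gives each neuron of the last hidden layer a permanent tag, namely its column of the classifier, and this tag is the same at every ES. We therefore ask:

*If the ESs train to optimality without any contact, so that $\kappa_1=\infty$, do these tags force them to assign the same neurons to the same features?*

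Distinct columns remove the permutation symmetry, so one might expect the answer to be yes. In fact it depends on the task. For two features of equal strength, trained with weight decay, the answer is yes exactly when their output vectors make an angle of at least $2\arctan(2/\pi)\approx65^\circ$.

### A. State of the Art

Oh *et al.* proposed the frozen-classifier scheme on which PHSFL builds [2]. They argued from experiments that it gives all clients a common criterion for learning features. Collins *et al.* proved that federated averaging learns a shared representation in a linear model with a trained head [3]. Classical guarantees for a single round of averaging rely on convexity [4].

For neural networks, the usual remedy is to permute the neurons before averaging [5]. Ferbach *et al.* proved linear mode connectivity after such a permutation [6]. Zhan *et al.* studied a scalar ReLU teacher with orthonormal features [7]. They obtained an $O(m^{-1/2})$ barrier at width $m$, again after permutation, for minimizers drawn from a specified random model.

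Lim *et al.* observed that fixing some weights at random values can make the permutation unnecessary [8]. The closest work to ours is that of Bürgin *et al.* [9], who studied layers that remain trainable around a fixed offset. They measured the norm cost of permuting a given set of features and gave conditions for merging without alignment. The ideas that norm cost can identify neurons, and that removing exact symmetries may not suffice, appear there.

### B. Research Gaps and Our Contributions

In PHSFL the incoming weights of all neurons are equally free, and only the outgoing weights are fixed. Many neurons must cooperate to produce each output vector, so competing solutions are different partitions of the layer. To our knowledge, no earlier result decides when such a partition is forced. We provide:

- an exact criterion for averaging *all* near-minimizers, with no permutation step, shared initialization or distributional model of the solutions (Theorem 1);
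- the sharp threshold of this criterion, uniformly in the penalty exponent (Theorem 2);
- a finite-width error bound that does not involve $\kappa_0$, $\kappa_1$, the number of ESs or the input dimension (Theorem 3).

We use dual certificates, a standard method in sparse recovery and teacher–student analysis [10], [11]. Conical partitions with extremal Gaussian moments appear in [12]. The main new ingredients are Lemmas 2 and 3, which build on an inequality of Hargé [13].

## II. System Model and Preliminaries

### A. Network Model

There are a CS and $B$ ESs. ES $b$ has weight $\alpha_b$ and serves clients $u\in\mathcal U_b$ with weights $\alpha_u$. Each family of weights sums to one. The model has $C\ge2$ outputs and is given by

$$f_W(x)=\frac1m\sum_{j=1}^m a_j\,(w_j\cdot x)_+ .$$

The body $W=(w_j)$, with $w_j\in\mathbb R^d$, is trained. The classifier columns $a_j\sim N(0,I_C)$ are independent and frozen. As noted in [1], the position of the cut layer does not change the gradients, so we leave it unspecified.

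### B. Preliminaries: Edge Objectives

We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input distribution, which is common to all clients. Let $f_b(x)=\sum_{u\in\mathcal U_b}\alpha_u\mathbb E_u[y\mid x]$. Up to a constant, the penalized square loss of ES $b$ is

$$F_b(W)=\frac12\|f_W-f_b\|^2+\frac{\lambda}{pm}\sum_{j=1}^m|w_j|^p,\qquad 1<p\le2 .$$

The case $p=2$ is weight decay. The penalty is our addition to [1], since the loss alone does not distinguish between exact fits. Rescaling the classifier is equivalent to rescaling $\lambda$. Put

$$n=\frac1{p-1},\qquad \beta=\frac{\int_0^\infty t^{n+1}e^{-t^2/2}\,dt}{\int_0^\infty t^{n}e^{-t^2/2}\,dt}.$$

Thus $\beta$ is the mean of a chi variable with $n+1$ degrees of freedom. It increases with $n$ and satisfies $n\le\beta^2\le n+1$. For weight decay, $\beta^2=\pi/2$.

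## III. PHSFL with a Single Global Aggregation

**Step 1 – Classifier broadcast.** The CS draws $a_1,\dots,a_m$ and sends them to the ESs.

**Step 2 – Edge training.** Each ES trains with its clients until it holds a near-minimizer $W_b=(w_{b,j})$ of $F_b$. Its initialization, optimizer and number of rounds are arbitrary.

**Step 3 – Global aggregation.** The CS forms $\bar W=\sum_b\alpha_bW_b$.

**Step 4 – Personalization.** Each client's classifier is refitted on the body $\bar W$.

## IV. Theoretical Analysis

### A. Assumptions

Expectations cover the classifier and the randomness of training. The functions $f_b$ may also be random and may depend on the classifier.

**Assumption 1 (Inputs).** Every client has inputs $x\sim N(0,I_d)$.

**Assumption 2 (Bounded heterogeneity).** For some orthonormal $e_1,\dots,e_k\in\mathbb R^d$ and nonzero output vectors $V=(v_1,\dots,v_k)$ in $\mathbb R^C$,

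$$f^*(x)=\sum_{i=1}^kv_i\,(e_i\cdot x)_+\qquad\text{satisfies}\qquad\sum_b\alpha_b\mathbb E\|f_b-f^*\|^2\le\epsilon^2 .$$

**Assumption 3 (Edge accuracy).** $\sum_b\alpha_b\mathbb E[F_b(W_b)-\inf F_b]\le\lambda\delta$.

Fix $V$, $p$ and $d$. We call $V$ **mergeable** if $\mathbb E\|f_{\bar W}-f^*\|\to0$ along every sequence of systems that satisfy these assumptions with

$$\lambda\to0,\qquad\lambda m\to\infty,\qquad\epsilon^2/\lambda\to0,\qquad\delta\to0 .$$

### B. Mergeability Analysis

For $g=(g_1,\dots,g_k)\in(\mathbb R^C)^k$ and $a\sim N(0,I_C)$, define

$$T(a)=\max\{0,a\cdot g_1,\dots,a\cdot g_k\},\qquad R=T^n,\qquad D(g)=\sum_iv_i\cdot g_i-\frac{\mathbb E\,T^{n+1}}{n+1}.$$

An **assignment** for $g$ is a measurable probability vector $\phi(a)\in\mathbb R^k$, defined on $\{T>0\}$, such that

$$\phi_i(a)=0\ \text{ unless }\ a\cdot g_i=T(a),\qquad\mathbb E[aR\phi_i]=v_i .\tag{1}$$

It describes a layer in which the neuron tagged $a$ has norm $R(a)$ and takes feature $i$ with probability $\phi_i(a)$. The assignment is **pure** if every $\phi_i$ is $0$ or $1$ almost everywhere.

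By Lemma 1 in the appendix, $D$ has a unique maximizer, and this is the only $g$ that admits an assignment. From now on $g$ denotes this maximizer. Put

$$G^2=\sum_i|g_i|^2,\qquad Q^2=48\pi G^2,\qquad\sigma^2=\tfrac12\mathbb E[|a|^2R^2],$$

$$\Gamma=\delta+\frac{\epsilon^2}{\lambda}+\frac{\sigma^2}{\lambda m}+\lambda Q^2 .$$

**Theorem 1.** *$V$ is mergeable if and only if every assignment is pure. In particular, it is mergeable if $g_1,\dots,g_k$ are distinct.*

*If $\phi$ is an impure assignment, then for every $m$ and $\lambda$ there are bodies $W_b$ with*

$$\mathbb E\|f_{\bar W}-f^*\|\ge\frac{1-\sum_b\alpha_b^2}{2Q}\,\mathbb E\big[RT(1-|\phi|^2)\big]\tag{2}$$

*that have both of the following properties.*

*(i) For identical data $f_b=f^*$, they satisfy Assumption 3 with $\delta=\sigma^2/(\lambda m)+\lambda Q^2$.*

*(ii) For some data that depend on the classifier and have $\epsilon^2=\sigma^2/m+\lambda^2Q^2$, each $W_b$ is almost surely the unique global minimizer of $F_b$.*

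Our main result turns this criterion into a condition on the task. Let $M_k$ be the expected maximum of $k$ independent standard normal variables. Let $\rho^*(k,p)$ be the supremum of those $\rho$ for which every family of $k$ unit vectors with pairwise inner products at most $\rho$ is mergeable, in every dimension $C$.

**Theorem 2.** *(a) A family of $k\ge2$ unit vectors whose pairwise inner products all equal $\rho<1$ is mergeable if and only if*

$$\rho\le\rho_k:=\frac{\beta^2(k-1)^2-kM_k^2}{\beta^2(k-1)^2+k(k-1)M_k^2}.\tag{3}$$

*(b) As $k\to\infty$, uniformly in $p\in(1,2]$,*

$$\rho^*(k,p)=(1+o(1))\,\frac{\beta^2}{\beta^2+2\ln k}.$$

*In particular, $\rho^*(k,2)=(\pi/4+o(1))/\ln k$.*

The proof shows that the $g_i$ are distinct for $\rho<\rho_k$ in (a), and throughout the range that gives the lower bound in (b). For weight decay, the next theorem then applies.

**Theorem 3.** *Let $p=2$ and let the $g_i$ be distinct. Let $\Lambda=\max_i|g_i|$, and let $\Delta$ be the least distance between two of $0,g_1,\dots,g_k$. Define $\iota(a)=\arg\max_ia\cdot g_i$, $w^*(a)=R(a)e_{\iota(a)}$, and*

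$$\Xi=4\Gamma+5k\sqrt{\Lambda^3\Gamma/\Delta},\qquad\Omega=3\Xi+4G\sqrt\Xi .$$

*Under Assumptions 1–3,*

$$\sum_b\frac{\alpha_b}m\sum_j\mathbb E|w_{b,j}-w^*(a_j)|^2\le\Omega,\qquad\mathbb E\|f_{\bar W}-f^*\|\le\sqrt{C\Omega}+\frac{\sigma}{\sqrt m}.$$

All proofs are in the appendix.

**Remark 1 (The four error terms).** The terms of $\Gamma$ come from inexact edge training, heterogeneity between ESs, finite width and the bias of the penalty. Heterogeneity within an ES matters only through $\delta$. The width needed for a given accuracy is polynomial in $k$, $C$, $\Lambda$ and $1/\Delta$. We have not optimized the exponents.

## V. Consequences and Discussions

### A. Examples

The following values are evaluations of (3) for weight decay.

| Features $k$ | 2 | 10 | 100 |
|---|---|---|---|
| Critical inner product $\rho_k$ | $(\pi^2-4)/(\pi^2+4)\approx0.42$ | $\approx0.30$ | $\approx0.19$ |

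A small common component causes failure because it adds up over all $k$ features. Above the threshold, producing it fixes the norm of every neuron, and those norms are more than enough to produce the differences between the $v_i$. The penalty is then indifferent among many partitions.

*Random tasks.* Independent uniform unit vectors satisfy $\mathbb P(v_i\cdot v_l\ge t)\le e^{-Ct^2/2}$. Take $t=0.77/\ln k$ and a union bound. If $C\ge7\ln^3k$, such a task is mergeable under weight decay with probability tending to one as $k\to\infty$.

*Parallel output vectors.* If $v_1$ is a positive multiple of $v_2$, the task is not mergeable for any $p$. To see this, solve the dual problem with $v_1+v_2$ as a single vector. Duplicate its dual vector and split its assignment in the ratio $|v_1|:|v_2|$. The result is an impure assignment for $V$.

*A remedy.* For any fixed $\rho\in(0,1)$, choose $p=1+(1-\rho)/(3\ln k)$. Since $\beta^2\ge n$, Theorem 2 gives $\rho^*(k,p)>\rho$ for large $k$. We do not claim an explicit width bound for this penalty.

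### B. Comparisons

**Remark 2 (Trained classifier).** Suppose both layers are trained and averaged, with penalty $\frac{\lambda}{2m}\sum_j(|a_j|^2+|w_j|^2)$ and data $f_b=f^*$. Then no task is mergeable.

Indeed, take $q=\sum_iH_iv_i/|v_i|$ with $H_i$ as in (4). It satisfies $\langle q,a(w\cdot x)_+\rangle\le|a||w|$, so the objective is at least $\lambda\sum_i|v_i|-24\pi k\lambda^2$. A balanced copy of $f^*$ on any $k$ neurons has objective $\lambda\sum_i|v_i|$. If the ESs use disjoint neurons, their average computes $(\sum_b\alpha_b^2)f^*$.

**Remark 3 (Personalization).** Let $V$ be mergeable, with pure assignment $\phi_i=\mathbf 1\{\iota=i\}$. Consider any client target $\sum_iv_i'(e_i\cdot x)_+$. Give each neuron with $T(a_j)>0$ and $\iota(a_j)=i$ the new column $v_i'/\mathbb E[R\phi_i]$, and give the others zero. These columns are bounded, so (8) and the law of large numbers show that they fit the target on $\bar W$ with vanishing error.

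## VI. Conclusions

We determined when a shared frozen classifier forces separately optimized edge models to agree. With weight decay, the worst-case threshold on the correlation of the output vectors is asymptotically $\pi/(4\ln k)$, and a smaller penalty exponent raises it.

These results concern the objective of a one-hidden-layer model with Gaussian inputs, orthonormal target features and square loss. We have not shown that stochastic gradient descent attains Assumption 3. Above the threshold, a common initialization may also keep particular runs aligned, although the objective does not enforce this.

## Appendix: Mergeability Analysis

### A. Proof of Theorem 1

**Step 1 – A decomposition of the objective.** Let $H(t)=t^4-6t^2+3$ and $H_i(x)=-\sqrt{2\pi}\,H(e_i\cdot x)$. Let $\theta_i(w)=(e_i\cdot w/|w|)^4$, with $\theta_i(0)=0$.

Jointly Gaussian standard variables $z,z'$ with correlation $c$ satisfy $\mathbb E[H(z')\mid z]=c^4H(z)$. Also $\mathbb E[z_+H(z)]=-1/\sqrt{2\pi}$ and $\mathbb E[z_+z]=1/2$. Hence

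$$\mathbb E_x[H_i(x)(w\cdot x)_+]=|w|\theta_i(w),\qquad\mathbb E_x[2(e_i\cdot x)(w\cdot x)_+]=e_i\cdot w .\tag{4}$$

Define $q=\sum_ig_iH_i$ and $\ell=2\sum_ig_i(e_i\cdot x)$, so that $\|q\|=Q$ and $\|\ell\|=2G$. With $r=|w|$, put

$$\psi(a,w)=\Big[\frac{r^p}p-rT+\frac{T^{n+1}}{n+1}\Big]+r\Big[T-\sum_i(a\cdot g_i)\theta_i(w)\Big].\tag{5}$$

The first bracket is nonnegative by Young's inequality and vanishes only at $r=R$. The second is nonnegative because $\sum_i\theta_i\le1$, and this sum equals one only along the directions $\pm e_i$. The zero set of $\psi(a,\cdot)$ is therefore

$$Z(a)=\{\pm Re_i:a\cdot g_i=T\}\ \text{ if }T>0,\qquad Z(a)=\{0\}\ \text{ if }T=0 .$$

Using (4) and completing the square gives

$$F_b(W)=\frac12\|f_W-f_b+\lambda q\|^2+\frac\lambda m\sum_j\psi(a_j,w_j)+c_b,\tag{6}$$

where $c_b$ does not depend on $W$.

**Step 2 – A comparison body.** Given an assignment $\phi$, draw $i_j\sim\phi(a_j)$ independently and set $w_j^\circ=R(a_j)e_{i_j}$. Then $\psi(a_j,w_j^\circ)=0$. By (1) and independence, $\mathbb Ef_{W^\circ}=f^*$ and $\mathbb E\|f_{W^\circ}-f^*\|^2\le\sigma^2/m$. Consequently,

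$$\sum_b\frac{\alpha_b}2\mathbb E\|f_{W^\circ}-f_b+\lambda q\|^2\le\epsilon^2+\frac{\sigma^2}m+\lambda^2Q^2=\lambda(\Gamma-\delta).$$

Let $(a,w)=(a_j,w_{b,j})$, where $j$ is uniform and $b$ is drawn with probabilities $\alpha_b$. Then $a\sim N(0,I_C)$. Comparing $W_b$ with $W^\circ$ in (6) and using Assumption 3, we get

$$\sum_b\frac{\alpha_b}2\mathbb E\|f_{W_b}-f_b+\lambda q\|^2+\lambda\,\mathbb E\psi(a,w)\le\lambda\Gamma .$$

Together with the triangle inequality, this yields

$$\mathbb E\psi(a,w)\le\Gamma,\qquad\sum_b\alpha_b\mathbb E\|f_{W_b}-f_{W^\circ}\|\le2\sqrt{2\lambda\Gamma}.\tag{7}$$

**Step 3 – Sufficiency.** Suppose all assignments are pure. The average of two different ones would be impure, so there is only one, say $\phi_i=\mathbf 1\{\iota=i\}$. Put $w^*(a)=Re_{\iota(a)}$. Consider a sequence as in the definition of mergeability, along which $\Gamma\to0$.

Let $\tilde w=\chi Re_I$, with $\chi=\pm1$, be a point of $Z(a)$ nearest to $w$. For each $a$, the function $\psi(a,\cdot)$ is continuous and coercive. It is thus bounded away from zero outside any neighborhood of $Z(a)$. Since the law of $a$ is fixed, (7) gives $w-\tilde w\to0$ in probability.

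By (5) and Young's inequality, $\psi\ge r^p/(2p)-cT^{n+1}$ for a constant $c$, so $\mathbb E|w|^p$ stays bounded. Hölder's inequality then gives uniform integrability, and $\mathbb E[(1+|a|)|w-\tilde w|]\to0$. With (7), it follows that the function $x\mapsto\mathbb E[a(\tilde w\cdot x)_+]$ tends to $f^*$ in $L^2$.

Pairing this function with $H_i$ gives $\mathbb E[aR\,\mathbb P(I=i\mid a)]\to v_i$. Every weak-* limit point of $(\mathbb P(I=i\mid a))_i$ in $L^\infty(\{T>0\})$ is therefore an assignment, and so equals $\phi$. Testing against $\phi$ gives $\mathbb P(I\ne\iota(a),\,T>0)\to0$.

Pairing with $\ell$ gives $\mathbb E[\chi RT]\to\sum_ig_i\cdot v_i=\mathbb E[RT]$. Hence $\mathbb P(\chi=-1,\,T>0)\to0$. Since $|\tilde w-w^*|\le2R$, we conclude that

$$\mathbb E\big[(1+|a|)\,|w-w^*(a)|\big]\to0 .\tag{8}$$

Finally, $\|(w\cdot x)_+-(w'\cdot x)_+\|\le|w-w'|$. Convexity of the norm thus gives

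$$\mathbb E\|f_{\bar W}-f^*\|\le\mathbb E\big[|a||w-w^*(a)|\big]+\sigma/\sqrt m,\tag{9}$$

which tends to zero. If the $g_i$ are distinct, the maximizing index is almost surely unique, so every assignment is pure.

**Step 4 – Necessity.** Let $\phi$ be impure. Given the classifier, draw the $W_b$ independently as in Step 2, with indices $i_{b,j}$. Then $\bar w_j=R(a_j)P_j$, where $P_j=\sum_b\alpha_be_{i_{b,j}}$. By (4),

$$\langle q,a_j(\bar w_j\cdot x)_+\rangle\le RT|P_j|\le\tfrac12RT(1+|P_j|^2).$$

Independence gives $\mathbb E[1-|P_j|^2\mid a_j]=(1-\sum_b\alpha_b^2)(1-|\phi|^2)$. Since $\langle q,f^*\rangle=\mathbb E[RT]$, the Cauchy–Schwarz inequality gives (2).

If $f_b=f^*$, then (6) bounds the expected suboptimality of $W_b$ by $\frac12(\sigma^2/m+\lambda^2Q^2)$. This proves (i). Taking two ESs of equal weight shows that $V$ is not mergeable.

For (ii), take $f_b=f_{W_b}+\lambda q$, which satisfies Assumption 2 with the stated $\epsilon$. Both nonnegative terms of (6) vanish at $W_b$, so $W_b$ is a global minimizer.

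Any minimizer $W$ must then have $f_W=f_{W_b}$ and $w_j=\chi_jR(a_j)e_{I_j}\in Z(a_j)$. Pairing with $\ell$ forces $\chi_j=1$ whenever $R(a_j)>0$. Pairing with $H_i$ gives

$$\sum_ja_jR(a_j)\big(\mathbf 1\{I_j=i\}-\mathbf 1\{i_{b,j}=i\}\big)=0 .$$

The vectors $a_jR(a_j)$ are independent and have no atom outside the origin. Almost surely, no nontrivial $\{0,\pm1\}$-combination of the nonzero ones vanishes. Hence $W=W_b$. ∎

### B. Proof of Theorem 2

**Part (a).** Write $v_i=\bar v+z_i$, where $\bar v$ is the mean of the $v_i$. Then $z_i\perp\bar v$, and

$$k^2|\bar v|^2=k(1+(k-1)\rho),\qquad\sum_i|z_i|^2=(k-1)(1-\rho).$$

The differences of the $a\cdot v_i$ have the same joint law as those of independent $N(0,1-\rho)$ variables. Therefore $\mathbb E\max_ia\cdot v_i=\mathbb E\max_ia\cdot z_i=\sqrt{1-\rho}\,M_k$. The condition $\rho\ge\rho_k$ is equivalent to

$$\beta(k-1)\sqrt{1-\rho}\le k|\bar v|M_k .\tag{10}$$

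Suppose $\rho<\rho_k$. Every permutation of the $v_i$ is induced by an orthogonal map. By uniqueness of $g$, that map permutes the $g_i$ in the same way. The $g_i$ are thus either all distinct or all equal. If they were all equal, Lemma 2 with $h_i=v_i$ would give (10). Hence they are distinct, and $V$ is mergeable.

Now suppose $\rho\ge\rho_k$, and let $\zeta\in(0,1]$ be the left side of (10) divided by the right side. Take every $g_i$ to be the positive multiple of $\bar v$ for which $\mathbb E[aR]=k\bar v$. By the definition of $\beta$, we have $\mathbb ER=k|\bar v|/\beta$. Let $A_i$ be the event that $i$ maximizes $a\cdot z_i$, and put

$$\phi_i=\zeta\mathbf 1_{A_i}+(1-\zeta)/k .$$

By symmetry, $\mathbb E[a\mathbf 1_{A_i}]=cz_i$ for a common constant $c$. Taking inner products with $z_i$ and summing gives $c=M_k/((k-1)\sqrt{1-\rho})$. The variables $R$ and $\phi$ depend on orthogonal components of $a$, so

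$$\mathbb E[aR\phi_i]=\bar v+\zeta c\,(\mathbb ER)\,z_i=v_i .$$

Thus $\phi$ is an assignment, and this $g$ is the maximizer by Lemma 1.

If $\rho>\rho_k$, then $\zeta<1$ and $\phi$ is impure. If $\rho=\rho_k$, then $\zeta=1$, and any assignment $\phi'$ satisfies

$$\mathbb E\Big[R\sum_i\phi_i'\,a\cdot z_i\Big]=\sum_iv_i\cdot z_i=\mathbb E\big[R\max_ia\cdot z_i\big].$$

This forces $\phi_i'=\mathbf 1_{A_i}$. Theorem 1 now gives (a).

**Part (b).** Put $\eta=\beta^2/(\beta^2+2\ln k)$. Since $M_k^2\sim2\ln k$ and $\beta^2\ge\pi/2$, part (a) gives $\rho^*\le\rho_k=(1+o(1))\eta$ uniformly in $p$.

For the lower bound, fix $\xi\in(0,1)$ and let $\rho=\xi\eta$. We claim that for all large $k$, all $p$, and all unit families with inner products at most $\rho$, the $g_i$ are distinct.

Suppose not. Along some sequence with $k\to\infty$, there is then a maximal set $S$ of $s\ge2$ indices with equal $g_i$. The vector $v_S=\sum_{i\in S}v_i$ satisfies $|v_S|^2\le s(1+(s-1)\rho)$. After passing to a subsequence, either $s$ is constant or $s\to\infty$.

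We use the following bound for $s$ vectors $h_i$ of norm at most one:

$$\mathbb E\max_ia\cdot h_i\le\min\{s/\sqrt{2\pi},\ \sqrt{2\ln s}\}.\tag{11}$$

The first term comes from summing the positive parts, and the second is the standard Gaussian maximal inequality.

*Case 1: $s$ is constant.* Lemma 2 with $h_i=v_i$, together with (11), gives

$$(s-1)^2(1-\rho)^2\le\frac{s(1+(s-1)\rho)}{\beta^2}\min\Big\{\frac{s^2}{2\pi},\,2\ln s\Big\}.$$

Since $1-\rho\ge1-\xi$, the sequence $\beta$ is bounded. Hence $\rho\to0$. Using $\beta^2\ge\pi/2$, we obtain

$$(s-1)^2\le\min\{s^3/\pi^2,\ (4/\pi)\,s\ln s\}.$$

The first bound is false for $s=2$ and $s=3$. The second is false for $s\ge4$, because $(s-1)^2/s-(4/\pi)\ln s$ is positive at $4$ and increases from there.

*Case 2: $s\to\infty$.* Let $c_i=v_i\cdot v_S/|v_S|$ and $\rho'=\rho+s^{-1/2}$. If $t$ indices in $S$ have $c_i>\sqrt{\rho'}$, the squared norm of the sum of their vectors lies between $t^2\rho'$ and $t+t^2\rho$. Thus $t\le\sqrt s$. The same holds for the indices with $c_i<-\sqrt{\rho'}$.

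Let $h_i$ be the unit vector along the component of $v_i$ orthogonal to $v_S$, or zero if that component vanishes. Then $v_i\cdot h_i=\sqrt{1-c_i^2}$. Lemma 2 and (11) give

$$(s-2\sqrt s)\sqrt{1-\rho'}\le s\sqrt{\rho+1/s}\;\frac{\sqrt{2\ln s}}\beta .$$

Dividing by $s$, squaring and using $s\le k$, we find

$$1-\rho\le\frac{2\rho\ln k}{\beta^2}+o(1)=\xi(1-\eta)+o(1)\le\xi(1-\rho)+o(1).$$

This contradicts $(1-\xi)(1-\rho)\ge(1-\xi)^2>0$.

The claim follows. By Theorem 1, $\rho^*\ge\xi\eta$ for all large $k$, and $\xi<1$ was arbitrary. ∎

### C. Proof of Theorem 3

Here $R=T$ and $w_j^\circ=w^*(a_j)$. Use $(a,w)$ and $\tilde w=\chi w^*(a)$ from Appendix A.

Suppose $R>0$. Let $\gamma$ be the gap between the two largest of $0,a\cdot g_1,\dots,a\cdot g_k$, and let $c=\theta_{\iota(a)}(w)^{1/4}$. By (5),

$$\psi\ge\tfrac12(r-R)^2+r\gamma(1-c^4),\qquad|w-\tilde w|^2=(r-R)^2+2rR(1-c).$$

Fix $\tau>0$. If $\gamma\ge\tau R$, then $|w-\tilde w|^2\le(2+2/\tau)\psi$. Otherwise, $|w-\tilde w|^2\le r^2+R^2\le4\psi+3R^2$. If $R=0$, then $|w-\tilde w|^2\le2\psi$. By (7),

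$$\mathbb E|w-\tilde w|^2\le(4+2/\tau)\Gamma+3\,\mathbb E[R^2\mathbf 1\{\gamma<\tau R\}].$$

Put $g_0=0$. On the last event, one of the $k^2$ pairs with $i\ge1$ and $l\ne i$ satisfies $R=a\cdot g_i$ and $0\le a\cdot(g_i-g_l)<\tau\,a\cdot g_i$.

Project $a$ onto a plane containing $g_i$ and $g_l$, and use polar coordinates $(\varrho,\vartheta)$ measured from $g_i-g_l$. The condition implies $0\le\cos\vartheta<\tau\Lambda/\Delta$, which has probability at most $\tau\Lambda/(2\Delta)$. Moreover, $(a\cdot g_i)^2\le\Lambda^2\varrho^2$, where $\varrho$ is independent of $\vartheta$ and $\mathbb E\varrho^2=2$. Therefore

$$\mathbb E[R^2\mathbf 1\{\gamma<\tau R\}]\le k^2\tau\Lambda^3/\Delta .$$

Optimizing over $\tau$ gives $\mathbb E|w-\tilde w|^2\le\Xi$.

It remains to control the sign $\chi$. We have

$$\begin{aligned}\mathbb E|\tilde w-w^*|^2&=2\,\mathbb E\sum_i(a\cdot g_i)\,e_i\cdot(w^*-\tilde w)\\&\overset{(a)}=2\sum_b\alpha_b\mathbb E\langle\ell,f_{W^\circ}-f_{W_b}\rangle+2\,\mathbb E\sum_i(a\cdot g_i)\,e_i\cdot(w-\tilde w)\\&\overset{(b)}\le8G\sqrt{2\lambda\Gamma}+2G\sqrt\Xi\\&\overset{(c)}\le\Gamma+2G\sqrt\Xi .\end{aligned}$$

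Step (a) uses (4). Step (b) uses (7) and the Cauchy–Schwarz inequality. Step (c) uses $\Gamma\ge48\pi\lambda G^2$.

Thus $\mathbb E|w-w^*|^2\le2\Xi+2\Gamma+4G\sqrt\Xi\le\Omega$. The second claim follows from (9) and $\mathbb E|a|^2=C$. ∎

### D. Supporting Lemmas

**Lemma 1.** *$D$ has a unique maximizer, and all its entries are nonzero. A point $g$ is this maximizer if and only if it admits an assignment.*

*Proof.* The function $\Phi(g)=\mathbb ET^{n+1}/(n+1)$ is convex and at least a positive constant times $\max_i|g_i|^{n+1}$. So a maximizer exists.

By dominated convergence, the derivative of $\Phi$ at $g$ in direction $h$ is

$$\mathbb E\Big[R\max_{i:\,a\cdot g_i=T}a\cdot h_i\Big],$$

with integrand zero where $T=0$. This is the support function of the set of all $(\mathbb E[aR\phi_i])_i$, where $\phi$ satisfies the first condition in (1). That set is convex, and it is compact by weak-* compactness. It therefore equals $\partial\Phi(g)$. The optimality condition $V\in\partial\Phi(g)$ is then exactly the existence of an assignment.

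Let $g$ have an assignment $\phi$, and let $g'$ be another point, with corresponding function $T'$. By (1),

$$D(g)-D(g')=\mathbb E\Big[\frac{T'^{\,n+1}-T^{n+1}}{n+1}-R(T'-T)\Big]+\mathbb E\Big[R\sum_i\phi_i\,(T'-a\cdot g_i')\Big].$$

Both integrands are nonnegative. If $g'$ is also a maximizer, strict convexity of $t^{n+1}$ gives $T'=T$ almost everywhere. Then $a\cdot g_i'=T=a\cdot g_i>0$ almost everywhere on $\{R\phi_i>0\}$. This set has positive measure because $v_i\ne0$. Hence $g_i'=g_i\ne0$. ∎

The next two lemmas use Hargé's inequality [13]. It states that if a probability measure $\nu$ has mean $\bar a$ and a log-concave density with respect to $N(0,I_C)$, then every convex function $\varphi$ satisfies

$$\mathbb E_\nu\,\varphi(a-\bar a)\le\mathbb E_{N(0,I_C)}\,\varphi(a).\tag{12}$$

In particular, $\nu$ has variance at most one in every direction.

**Lemma 2.** *Let $S=\{i:g_i=\bar g\}$ be nonempty, and let $v_S=\sum_{i\in S}v_i$. Then $v_S\ne0$, and all vectors $h_i\in\mathbb R^C$ satisfy*

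$$\sum_{i\in S}v_i\cdot h_i\le\max_{i\in S}v_S\cdot h_i+\frac{|v_S|}\beta\,\mathbb E\max_{i\in S}a\cdot h_i .$$

*Proof.* The set $K=\{a:a\cdot\bar g=T(a)\}$ is a closed convex cone on which $a\cdot\bar g\ge0$. Any assignment satisfies $\sum_{i\in S}R\phi_i=(a\cdot\bar g)^n\mathbf 1_K$ almost everywhere.

Let $\mu>0$ be the Gaussian integral of this log-concave function. Let $\nu$ be the corresponding probability measure, with mean $\bar a$. Then $v_S=\mu\bar a$, and

$$\sum_{i\in S}v_i\cdot h_i\le\mu\,\mathbb E_\nu\max_{i\in S}a\cdot h_i\le\max_{i\in S}v_S\cdot h_i+\mu\,\mathbb E_\nu\max_{i\in S}(a-\bar a)\cdot h_i .$$

Apply (12) to the last expectation. Lemma 3 gives $|\bar a|\ge\beta$, so $v_S\neq0$ and $\mu\le|v_S|/\beta$. ∎

**Lemma 3.** *Let $e$ be a unit vector, and let $K\subseteq\{a:a\cdot e\ge0\}$ be a closed convex cone with nonempty interior. Let $\nu$ have density proportional to $(a\cdot e)^n\mathbf 1_K(a)\exp(-|a|^2/2)$. Then its mean satisfies $|\bar a|\ge\beta$, with equality when $K$ is the whole half-space.*

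*Proof.* The half-space case is the definition of $\beta$. In general, put $t=a\cdot e$. If $\mathbb E_\nu t\ge\beta$, we are done, so assume $\mathbb E_\nu t<\beta$.

Since $K$ is a cone, polar coordinates give $\mathbb E_\nu|a|^2=C+n$. By (12), each of the $C-1$ coordinates orthogonal to $e$ has variance at most one. Hence

$$|\bar a|^2\ge n+1-\operatorname{Var}_\nu t .\tag{13}$$

For $c\ge0$, let $\omega_c$ be the density on $(0,\infty)$ proportional to $t^n\exp(-t^2/2-ct)$. The variance of $\omega_0$ is $n+1-\beta^2$. By (13), it suffices to prove that $\operatorname{Var}_\nu t\le\operatorname{Var}\omega_0$.

The mean of $\omega_c$ decreases continuously from $\beta$ to zero as $c$ grows. Choose $c>0$ so that it equals $\mathbb E_\nu t$.

*First, $\operatorname{Var}_\nu t\le\operatorname{Var}\omega_c$.* Let $\omega$ be the density of $t$ under $\nu$. The ratio $\omega/\omega_c$ is a constant times $\exp(ct)$ times the Gaussian measure of the slice of $K$ at height $t$. Marginals of log-concave functions are log-concave [14], so this ratio is log-concave. Thus $\{\omega>\omega_c\}$ is an interval.

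If the interval is empty, then $\omega=\omega_c$ almost everywhere. If it is unbounded with left endpoint $t_1$, then $(t-t_1)(\omega-\omega_c)$ is nonnegative with integral zero, and the same conclusion holds. If it has finite endpoints $t_1,t_2$, then

$$(t-t_1)(t-t_2)(\omega-\omega_c)\le0 .$$

The two densities have equal mass and mean, so integrating proves the claim.

*Second, $\operatorname{Var}\omega_c$ decreases in $c$.* Let $\bar t$, $\mu_2$ and $\mu_3$ be the mean and the second and third central moments of $\omega_c$. Then $d\mu_2/dc=-\mu_3$, so we must show that $\mu_3>0$. The polynomial

$$P(t)=(t-\bar t)^2-\frac{\mu_3}{\mu_2}(t-\bar t)-\mu_2$$

is orthogonal to $1$ and $t$ under $\omega_c$. It must therefore change sign twice on $(0,\infty)$, at roots $r_1,r_2>0$. Integration by parts, with $\omega_c(0)=0$, gives

$$-\frac{\mu_3}{\mu_2}=\mathbb EP'=\mathbb E\Big[P\cdot\Big(t+c-\frac nt\Big)\Big]=-n\,\mathbb E\frac Pt .$$

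Now

$$\frac1t=\frac{r_1+r_2-t}{r_1r_2}+\frac{P(t)}{t\,r_1r_2},$$

so orthogonality gives $\mathbb E[P/t]=\mathbb E[P^2/t]/(r_1r_2)>0$. Hence $\mu_3>0$.

Combining the two claims with (13) gives $|\bar a|^2\ge\beta^2$. ∎
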